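\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{assumption}[1]
  {\par\medskip\noindent\textbf{(#1)}\ \itshape\ignorespaces}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\bar{Q}}
\newcommand{\EIF}{\mathrm{EIF}}
\newcommand{\ii}{\mathrm{i}}

\title{A Direct Approach to the Limit Theorem for\\
Predictive Biomarker Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Candidate predictive biomarkers can be screened by regressing a doubly robust
  pseudo-outcome on each of them in turn. \citet{boileau2022} support this
  procedure, uniCATE, with a theorem asserting that the resulting slopes are
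  asymptotically normal with the efficient variance. We give a short proof that
  uses no von Mises expansion and has no empirical process term. It consists of
  one algebraic identity, one expectation, and the inequality behind the
  classical central limit theorem. The theorem is false exactly as printed, and
  we show by example why it needs further conditions. Under a stability
  condition on the nuisance estimates and, for unbounded biomarkers, a weighted
  form of the rate condition, our argument gives a necessary and sufficient
  condition for the asserted limit. Consistency of the nuisance estimates is
  enough to meet it.
\end{abstract}

\section{Introduction}

Tailoring a therapy to a patient requires knowing which baseline measurements
change its effect. Clinical trials now record thousands of candidates for this
role, and pursuing a spurious one is costly. Tests used to screen for such
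predictive biomarkers must therefore rest on a trustworthy approximation of
their sampling distributions.

\citet{boileau2022} proposed to score each biomarker by the slope of the
conditional average treatment effect (CATE) on that biomarker alone. Their
estimator, uniCATE, is a least squares slope computed from augmented inverse
probability weighted (AIPW) pseudo-outcomes \citep{robins1994}, with nuisance
parameters fit to a separate sample. Their main result, Theorem~2 of that
article, asserts asymptotic normality and efficiency. Its proof starts from a
four-term von Mises expansion, refers to \citet{zheng2011} for the empirical
process term, and bounds the remainder in each treatment arm.

\citet{boileau2023} later treated the same parameter without sample splitting,
assuming bounded biomarkers, a Donsker condition, and convergence of the
estimated influence function. \citet{semenova2021} cover general linear
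projections of the CATE, under high-level conditions on the bias and the mean
square error of the pseudo-outcome. Both analyses go through an asymptotically
linear expansion.

The shortest proofs we know for estimators of this kind are those given for the
average treatment effect by \citet{kennedy2022} and \citet[Chap.~3]{wager2024};
see also \citet{cherno2018,cherno2021}. They compare the estimator with an
oracle that uses the true nuisance parameters. Three things must then be shown:
the oracle is asymptotically normal, the difference has negligible bias, and
the difference has negligible fluctuations. The last of these is the empirical
process step, and it requires the nuisance estimates to converge.

We dispense with the comparison. Given the training sample, the numerator of
the estimator is already a sum of independent, identically distributed terms,
so the textbook proof of the central limit theorem applies to it directly. Only
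the mean of one term has to be computed, and a single identity does this for
both arms. Convergence of the nuisance estimates is used at the very end, only
to identify the variance.

Neither ingredient is ours. Normal approximation conditional on a training
sample is used by \citet{rinaldo2019}, \citet{mcclean2024}, and
\citet{cherno2025}, among others. The identity merging the two arms, and the
variance formula that it yields when treatment probabilities are known, appear
in design-based form in \citet{wu2017}. Our contribution is to combine them
into a complete proof for uniCATE, covering randomized and observational
studies at once, and to determine when the asserted limit is correct.

Section~\ref{sec:parameters} recalls the target of inference, and
Section~\ref{sec:inference} states the results. Section~\ref{sec:examples}
shows what goes wrong without the conditions that we add.
Section~\ref{sec:discussion} comments on the scope of the argument.

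\section{Variable Importance Parameters}\label{sec:parameters}

We keep the setting of \citet{boileau2022}. A participant has baseline
variables $W=(V,B)$, where $B=(B_1,\ldots,B_p)$ lists the biomarkers, a
treatment $A\in\{0,1\}$, and potential outcomes $Y^{(0)}$ and $Y^{(1)}$. Their
joint law is $P_X$. Every result concerns one biomarker, so $j$ is fixed
throughout. We suppose that $\E[B_j]=0$, that $0<\E[B_j^2]<\infty$, and that
$Y^{(a)}$ and $B_jY^{(a)}$ are integrable for $a=0,1$. The importance of
biomarker $j$ is the least squares slope
\begin{equation*}
  \Psi_j^F(P_X)=\frac{\E\big[(Y^{(1)}-Y^{(0)})B_j\big]}{\E[B_j^2]}.
\end{equation*}

\section{Inference}\label{sec:inference}

The data are independent copies $O_1,\ldots,O_n$ of $O=(W,A,Y)\sim P_0$, where
$Y=Y^{(A)}$. Write $\Q_0(a,W)=\E[Y\mid A=a,W]$ and
$g_0(a,W)=\Prob[A=a\mid W]$. Proofs are collected in Section~\ref{sec:proofs}
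of the Appendix.

\begin{assumption}{A1}
  Unconfoundedness: for each $a$, $Y^{(a)}$ and $A$ are independent given $W$.
\end{assumption}
\begin{assumption}{A2}
  Overlap: $\epsilon<g_0(1,W)<1-\epsilon$ almost surely, for a constant
  $\epsilon>0$.
\end{assumption}

\noindent The observed-data parameter, the AIPW pseudo-outcome, and the
influence function are
\begin{align}
  \Psi_j(P_0)&=\frac{\E\big[(\Q_0(1,W)-\Q_0(0,W))B_j\big]}{\E[B_j^2]},
  \nonumber\\
  \tilde T(O;P_0)&=\Q_0(1,W)-\Q_0(0,W)
    +\frac{2A-1}{g_0(A,W)}\big(Y-\Q_0(A,W)\big),\label{eq:aipw}\\
  \EIF_j(O;P_0)&=\frac{\big(\tilde T(O;P_0)-\Psi_j(P_0)B_j\big)B_j}{\E[B_j^2]}.
  \nonumber
\end{align}
The last has mean zero. We assume that its variance $\sigma_0^2$ is finite, as
it must be for the limit theorem to have a meaning. The next statement, from
\citet{boileau2022}, interprets these formulas. We reprove it for completeness;
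no later proof uses it.

\begin{theorem}\label{thm:identification}
  Under A1 and A2, $\Psi_j(P_0)=\Psi_j^F(P_X)$, and $\EIF_j(O;P_0)$ is the
  efficient influence function of $\Psi_j$ at $P_0$ in the nonparametric model.
\end{theorem}

Let $\Q_m$ and $g_m$, with $g_m(0,\cdot)=1-g_m(1,\cdot)$, be fit to an
independent training sample $P_m$ of size $m=m(n)$. Substituting them into
Equation~\eqref{eq:aipw} gives $\tilde T(O;P_m)$, and the estimator is
\begin{equation}\label{eq:estimator}
  \Psi_j^{(ee)}(P_n;P_m)
  =\frac{\sum_{i=1}^n\tilde T(O_i;P_m)B_{ij}}{\sum_{i=1}^nB_{ij}^2}.
\end{equation}
Here the biomarker is centered at its population mean, as in the original
proof. Centering at the sample mean is treated in Corollary~\ref{cor:linear}.

From now on $O$ is independent of the training sample. We write $\E_m$ for
expectation given that sample, and $\lVert\cdot\rVert_r$ for the $L_r(P_0)$
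norm with that sample held fixed. Unconditional statements refer to the joint
law. The two alternative hypotheses of \citet{boileau2022} are:

\begin{assumption}{A3}
  The assignment probabilities are known and are used: $g_m=g_0$.
\end{assumption}
\begin{assumption}{A4}
  Product rate:
  $\lVert\Q_m-\Q_0\rVert_2\,\lVert g_m-g_0\rVert_2=o_P(n^{-1/2})$.
\end{assumption}

\noindent Their theorem asserts that either one implies
\begin{equation}\label{eq:limit}
  \sqrt n\Big(\Psi_j^{(ee)}(P_n;P_m)-\Psi_j(P_0)\Big)
  \overset{D}{\longrightarrow}N(0,\sigma_0^2).
\end{equation}
Read literally, this is false (Section~\ref{sec:examples}). We use the
following conditions.

\begin{assumption}{A4$'$}
  Weighted product rate:
  $\lVert B_j(\Q_m-\Q_0)(g_m-g_0)\rVert_1=o_P(n^{-1/2})$.
\end{assumption}
\begin{assumption}{A5}
  Stability: there are events $G_n$, determined by the training sample and with
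  $\Prob[G_n]\to1$, such that $\epsilon\le g_m\le1-\epsilon$ on $G_n$ and the
  variables $I(G_n)B_j^2(\Q_m(a,W)-\Q_0(a,W))^2$, for $n\ge1$ and $a=0,1$, are
  uniformly integrable.
\end{assumption}

A4$'$ is automatic under A3. By the Cauchy--Schwarz inequality, it follows from
A4 when $B_j$ is bounded. For any $B_j$, it follows from A4 with the weight
$B_j$ inserted in either norm. The last bound in the original proof contains
this weight too.

A5 asks for neither consistency nor convergence. Its first half is ensured by
truncating $g_m$. Its second half holds whenever $Y$ and $\Q_m$ are bounded by
a constant, as with binary outcomes. It also holds whenever
$\lVert B_j(\Q_m-\Q_*)\rVert_2=o_P(1)$ for a fixed $\Q_*$ with
$\lVert B_j(\Q_*-\Q_0)\rVert_2<\infty$. To see this, include in $G_n$ the
requirement that the first norm be at most one. Bounded convergence and A2 then
give $I(G_n)B_j(\Q_m-\Q_*)(a,W)\to0$ in mean square, and a sequence converging
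in mean square has uniformly integrable squares.

Finally, let
\begin{equation*}
  Z_m(O)=\frac{\big(\tilde T(O;P_m)-\Psi_j(P_0)B_j\big)B_j}{\E[B_j^2]},
  \qquad \sigma_m^2=\E_m\big[Z_m(O)^2\big].
\end{equation*}

\begin{theorem}\label{thm:main}
  Assume A2, A5, and either A3 or A4$'$; for bounded $B_j$, A4 may replace
  A4$'$. Then, for any constant $\sigma^2\ge0$,
  \begin{equation*}
    \sqrt n\Big(\Psi_j^{(ee)}(P_n;P_m)-\Psi_j(P_0)\Big)
    \overset{D}{\longrightarrow}N(0,\sigma^2)
    \quad\text{if and only if}\quad
    \sigma_m^2\overset{P}{\longrightarrow}\sigma^2.
  \end{equation*}
  In particular, Equation~\eqref{eq:limit} holds if $\Q_m(a,W)\to\Q_0(a,W)$ and
  $g_m(a,W)\to g_0(a,W)$ in probability for $a=0,1$.
\end{theorem}

Under these hypotheses, the theorem establishes Equation~\eqref{eq:limit} in
every case in which it is true. The consistency required in its last sentence
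is weaker than $L_2(P_0)$ consistency. In a randomized trial, the criterion can
be written in terms of one combination of the two regression errors,
\begin{equation*}
  \delta_m=g_m(0,W)\,(\Q_m-\Q_0)(1,W)+g_m(1,W)\,(\Q_m-\Q_0)(0,W).
\end{equation*}

\begin{corollary}\label{cor:trial}
  Under A2, A3, and A5, Equation~\eqref{eq:limit} holds if and only if
  $\lVert B_j\delta_m\rVert_2=o_P(1)$.
\end{corollary}

\citet{boileau2022} also discuss asymptotic linearity, a cross-validated
estimator, and biomarkers centered in the sample. The following supplement
covers these.

\begin{corollary}\label{cor:linear}
  Assume A2, A5, and either A3 or A4$'$. Suppose that $\Q_m(a,W)$ and
  $g_m(a,W)$ converge in probability to fixed functions $\Q_*(a,W)$ and
  $g_*(a,W)$, correct or not, and define $Z_*$ from these as $Z_m$ is defined
  from $\Q_m$ and $g_m$.
  \begin{enumerate}
    \item[(a)] $\Psi_j^{(ee)}(P_n;P_m)-\Psi_j(P_0)
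      =n^{-1}\sum_iZ_*(O_i)+o_P(n^{-1/2})$, with $\E[Z_*]=0$. The same
      expansion holds for the average of the estimators over a fixed number $K$
      of cross-validation folds of asymptotically equal size, if the hypotheses
      hold for each fold.
    \item[(b)] Suppose also that $\E[Y^2]<\infty$ and that A4$'$ and A5 hold
      with $1$ in place of $B_j$. If the $B_{ij}$ in
      Equation~\eqref{eq:estimator} are centered at their sample mean, then the
      expansion holds with $Z_*$ replaced by $Z_*-\theta B_j/\E[B_j^2]$, where
      $\theta=\E[\Q_0(1,W)-\Q_0(0,W)]$.
  \end{enumerate}
\end{corollary}

\section{Counterexamples}\label{sec:examples}

Take $p=1$. Unless stated otherwise, let $V$ be uniform on $(0,1)$, $B$ uniform
on $\{-1,1\}$, $A\sim\text{Bernoulli}(1/2)$, and
$Y=Y^{(0)}=Y^{(1)}\sim N(0,1)$, all independent. Then A1 and A2 hold,
$\Q_0=0$, $\Psi_1(P_0)=0$, and $\sigma_0^2=4$.

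\subsection{Inconsistent Nuisance Estimates}

Let $g_m=g_0$ and $\Q_m\equiv1$, so that A3, A4, A4$'$, and A5 all hold. The
estimator is the sample mean of $2(2A-1)B(Y-1)$. Its asymptotic variance is $8$
rather than $4$, which disproves the theorem as printed. This is the familiar
loss of efficiency from a misspecified outcome regression. Similarly,
$\Q_m=\Q_0$ and $g_m(1,\cdot)\equiv1/4$ satisfy A4, A4$'$, and A5, but give the
variance $(16+16/9)/2=80/9$.

\subsection{Unbounded Biomarkers}

Let $B\sim N(0,1)$, with density $\phi$. For $n\ge7$, define $c_n>0$ by
$\phi(c_n)=n^{-1/2}$, and put $D_n=I(B>c_n)$. Take $\Q_m=D_n$ and
$g_m(1,W)=1/2+D_n/4$. Both estimates are consistent and A5 holds. So does A4,
because the product of the norms is
$\E[D_n]/4\le\phi(c_n)/(4c_n)=o(n^{-1/2})$. Yet Equation~\eqref{eq:mean} of the
Appendix gives $\E_m[Z_m]=\frac43\E[BD_n]=\frac43n^{-1/2}$. Applying
Equation~\eqref{eq:cf} to $Z_m-\E_m[Z_m]$ shows that the limit is $N(4/3,4)$.
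The weight in A4$'$ therefore cannot be omitted.

\subsection{Unstable Nuisance Estimates}

Let $D_n=I(V\le1/n)$. First take $g_m=g_0$ and $\Q_m=nD_n$. Second, take
$\Q_m=\Q_0$ and $g_m(1,W)=D_n/n+(1-D_n)/2$. In both cases A4 and A4$'$ hold,
and the estimates converge in probability to the truth. With probability
tending to $1/(2e)$, exactly one participant $i$ has $V_i\le1/n$, and that
participant is treated. The estimator then differs from the consistent one
based on $(\Q_0,g_0)$ by $2$ in the first case and by $(1-2/n)|Y_i|$ in the
second. It is thus inconsistent, and neither half of A5 can be dropped.

\subsection{Centering at the Sample Mean}

Add $A$ to the outcome and use the true nuisance parameters. Now $\theta=1$ and
$\sigma_0^2=5$. By Corollary~\ref{cor:linear}(b), the estimator centered at the
sample mean has asymptotic variance $4$. The two centerings are therefore not
interchangeable in Equation~\eqref{eq:limit}.

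\section{Discussion}\label{sec:discussion}

The proof gives each hypothesis one job. The product rate centers the
estimator, stability makes it approximately normal given the training sample,
and consistency makes its variance the efficient one. An expansion around the
oracle ties the last two together, which is why it needs an empirical process
term. Separating them removes that term and also yields the converse in
Theorem~\ref{thm:main}.

The saving concerns the sample-split estimator, which is the subject of the
original theorem. Combining folds requires their joint distribution, and for
this Corollary~\ref{cor:linear} uses the customary variance bound and assumes
that the nuisance estimates have limits. Without such limits, the folds can
remain correlated; \citet{fava2026} studies that regime. Our results, like the
original one, concern a fixed biomarker. Simultaneous approximation for a
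growing number of biomarkers is not addressed.

\section*{Appendix}

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Proofs}\label{sec:proofs}

We abbreviate $b=B_j$, $v=\E[b^2]$, $\psi=\Psi_j(P_0)$, $Z_0=\EIF_j(O;P_0)$,
and
\begin{equation*}
  \tau=\Q_0(1,W)-\Q_0(0,W),\qquad R=Y-\Q_0(A,W),\qquad
  \pi_m=g_m(1,W),\qquad H_m=\frac{A-\pi_m}{\pi_m(1-\pi_m)}.
\end{equation*}
Thus $\E[R\mid A,W]=0$ and $H_m=(2A-1)/g_m(A,W)$. We define $\pi_0$ and $H_0$
from $g_0$ in the same way.

\bigskip
\noindent\textbf{Theorem~\ref{thm:identification}: Interpretation of the
parameter and its influence function.}

\begin{proof}
  A1 and A2 give $\E[Y^{(a)}\mid W]=\Q_0(a,W)$. Multiplying by $b$ and taking
  expectations proves the first claim. For the second, let
  $dP_t=(1+ts)\,dP_0$ with $s$ bounded and of mean zero, and put
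  $q(A,W)=\E[Rs\mid A,W]$. The outcome regression under $P_t$ is
  $\Q_0+tq/(1+t\E[s\mid A,W])$. By dominated convergence, the numerator of
  $\Psi_j(P_t)$ has derivative
  \begin{equation*}
    \E[b\tau s]+\E\big[b\,(q(1,W)-q(0,W))\big]=\E\big[b(\tau+H_0R)s\big]
  \end{equation*}
  at $t=0$, while the denominator has derivative $\E[b^2s]$. The derivative of
  their ratio is $\E[Z_0s]$. These scores $s$ are dense among the mean-zero
  elements of $L_2(P_0)$, so $Z_0$ is the canonical gradient.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}: Asymptotic normality.}

\begin{proof}
  Outside $G_n$, replace $(\Q_m,g_m)$ by $(\Q_0,g_0)$. This affects only an
  event of vanishing probability, so we may assume that $G_n$ always occurs. By
  Equation~\eqref{eq:estimator},
  \begin{equation*}
    \sqrt n\big(\Psi_j^{(ee)}-\psi\big)=\frac{v}{n^{-1}\sum_ib_i^2}\,S_n,
    \qquad S_n=\frac1{\sqrt n}\sum_{i=1}^nZ_m(O_i).
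  \end{equation*}
  The fraction in front of $S_n$ tends to one by the law of large numbers, so
  it suffices to study $S_n$.

  \medskip
  \emph{The summand.} Put $e_a=(\Q_m-\Q_0)(a,W)$, so that
  $\delta_m=(1-\pi_m)e_1+\pi_me_0$. Checking $A=1$ and $A=0$ shows that
  $e_1-e_0=H_m(e_A-\delta_m)$. Hence
  $\tilde T(O;P_m)=\tau+e_1-e_0+H_m(R-e_A)=\tau+H_m(R-\delta_m)$, that is,
  \begin{equation}\label{eq:identity}
    vZ_m=b(\tau-\psi b)+H_m\,bR-H_m\,b\delta_m.
  \end{equation}
  At the true nuisance parameters this reads $vZ_0=b(\tau-\psi b)+H_0bR$. So
  $b(\tau-\psi b)=\E[vZ_0\mid W]$ is square integrable, and then so is $bR$,
  because $|H_0|\ge1$. Since $|H_m|\le1/\epsilon$ and
  $|\delta_m|\le|e_0|+|e_1|$, A5 now shows that the $Z_m^2$ are uniformly
  integrable.

  The first two terms of Equation~\eqref{eq:identity} have mean zero given the
  training sample, by the definitions of $\psi$ and $R$. In the third, replace
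  $A$ by its conditional mean $\pi_0$. This gives
  \begin{equation}\label{eq:mean}
    \mu_m\equiv\E_m[Z_m]
    =\frac1v\,\E_m\left[\frac{b\,\delta_m(\pi_m-\pi_0)}{\pi_m(1-\pi_m)}\right].
  \end{equation}
  By A5 and A2,
  $|\delta_m|/(\pi_m(1-\pi_m))\le(|e_0|+|e_1|)/\epsilon
  \le\E_m[\,|e_A|\mid W]/\epsilon^2$. Thus $|\mu_m|$ is at most
  $1/(v\epsilon^2)$ times the norm in A4$'$. Under A3 or A4$'$, we get
  $\sqrt n\,\mu_m=o_P(1)$.

  \medskip
  \emph{The sum.} We follow the usual proof of the central limit theorem
  \citep[Secs.~26--27]{billingsley1995}, which uses three elementary bounds:
  \begin{equation*}
    |z^n-w^n|\le n|z-w|,\qquad
    \big|e^{\ii x}-1-\ii x+\tfrac12x^2\big|\le\min(x^2,|x|^3),\qquad
    |e^{-y}-1+y|\le\tfrac12y^2,
  \end{equation*}
  for $|z|,|w|\le1$, real $x$, and $y\ge0$. Fix a real $t$, take
  $z=\E_m[e^{\ii tZ_m/\sqrt n}]$ and $w=e^{-t^2\sigma_m^2/(2n)}$, and compare
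  each with $1-t^2\sigma_m^2/(2n)$. The $Z_m(O_i)$ are independent and
  identically distributed given the training sample, so
  \begin{equation}\label{eq:cf}
    \Big|\E_m\big[e^{\ii tS_n}\big]-e^{-t^2\sigma_m^2/2}\Big|
    \le|t|\sqrt n\,|\mu_m|
    +\E_m\Big[\min\Big(t^2Z_m^2,\frac{|tZ_m|^3}{\sqrt n}\Big)\Big]
    +\frac{t^4\sigma_m^4}{8n}.
  \end{equation}
  The first term on the right is $o_P(1)$. So is the third, because
  $\E[\sigma_m^2]$ is bounded. For any $c>0$, the second has expectation at
  most $t^2\E[Z_m^2I(|Z_m|>c)]+|tc|^3/\sqrt n$, so it is $o_P(1)$ by uniform
  integrability. The left side is at most $2$, and taking expectations gives
  \begin{equation*}
    \E\big[e^{\ii tS_n}\big]-\E\big[e^{-t^2\sigma_m^2/2}\big]\longrightarrow0.
  \end{equation*}
  If $\sigma_m^2\to\sigma^2$ in probability, L\'evy's continuity theorem yields
  $S_n\overset{D}{\to}N(0,\sigma^2)$. Conversely, if $S_n$ has this limit, the
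  cases $t^2=2$ and $t^2=4$ give
  $\E[(e^{-\sigma_m^2}-e^{-\sigma^2})^2]\to0$, so $\sigma_m^2\to\sigma^2$ in
  probability.

  Finally, if both nuisance estimates are consistent, then $Z_m\to Z_0$ in
  probability by Equation~\eqref{eq:identity}. Uniform integrability gives
  $\E|\sigma_m^2-\sigma_0^2|\le\E|Z_m^2-Z_0^2|\to0$, and
  Equation~\eqref{eq:limit} follows.
\end{proof}

In the remaining proofs we again assume that $G_n$ always occurs.

\bigskip
\noindent\textbf{Corollary~\ref{cor:trial}: Randomized trials.}

\begin{proof}
  Under A3, Equation~\eqref{eq:identity} reads $Z_m=Z_0-H_0b\delta_m/v$. The
  two terms are orthogonal given the training sample, since $\E[H_0\mid W]=0$
  and $\E[R\mid A,W]=0$. Therefore
  \begin{equation*}
    \sigma_m^2=\sigma_0^2
    +\frac1{v^2}\,\E_m\left[\frac{b^2\delta_m^2}{\pi_0(1-\pi_0)}\right].
  \end{equation*}
  The claim follows from A2 and Theorem~\ref{thm:main}.
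\end{proof}

\noindent\textbf{Corollary~\ref{cor:linear}: Asymptotic linearity,
cross-validation, and centering.}

\begin{proof}
  (a) We have $Z_m\to Z_*$ in probability, and hence in mean square by uniform
  integrability. Since $\mu_m=o_P(1)$, it follows that $\E[Z_*]=0$. Then
  \begin{equation*}
    \E_m\Big[\Big(S_n-\frac1{\sqrt n}\sum_iZ_*(O_i)\Big)^2\Big]
    \le\E_m\big[(Z_m-Z_*)^2\big]+n\mu_m^2=o_P(1),
  \end{equation*}
  and Markov's inequality, applied given the training sample, yields the
  expansion. For cross-validation, average the $K$ expansions. The sum of $Z_*$
  over a fold of size $n_k$ is $O_P(\sqrt n)$ and receives the weight
  $1/(Kn_k)=(1+o(1))/n$, as required.

  (b) Let $\bar b$ be the sample mean of the $b_i$, and let
  $T_i=\tilde T(O_i;P_m)$. The error of the centered estimator, multiplied by
  $\sum_i(b_i-\bar b)^2=n(v+o_P(1))$, equals
  \begin{equation*}
    \sum_i(b_i-\bar b)(T_i-\theta-\psi b_i)
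    =\sum_i\big(vZ_m(O_i)-\theta b_i\big)
    -\bar b\sum_i(T_i-\theta-\psi b_i).
  \end{equation*}
  Recall that $\tilde T(O;P_m)=\tau+H_m(R-\delta_m)$. The added hypotheses give
  $\E_m[T_i^2]=O_P(1)$ and, by the calculation in Equation~\eqref{eq:mean},
  $\E_m[T_i]=\theta+o_P(1)$. Chebyshev's inequality then gives
  $n^{-1}\sum_iT_i\to\theta$ in probability. As $\bar b=O_P(n^{-1/2})$, the
  last term in the display is $o_P(\sqrt n)$. Part (a) completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley1995}
P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

\bibitem[Boileau et~al.(2022)]{boileau2022}
P.~Boileau, N.~T. Qi, M.~van~der Laan, S.~Dudoit, and N.~Leng. A flexible
approach for predictive biomarker discovery. arXiv:2205.01285, 2022.

\bibitem[Boileau et~al.(2023)]{boileau2023}
P.~Boileau, N.~Leng, N.~S. Hejazi, M.~van~der Laan, and S.~Dudoit. A
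nonparametric framework for treatment effect modifier discovery in high
dimensions. arXiv:2304.05323, 2023.

\bibitem[Chernozhukov et~al.(2018)]{cherno2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and
J.~Robins. Double/debiased machine learning for treatment and structural
parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2021)]{cherno2021}
V.~Chernozhukov, W.~K. Newey, and R.~Singh. A simple and general debiased
machine learning theorem with finite sample guarantees. arXiv:2105.15197, 2021.

\bibitem[Chernozhukov et~al.(2025)]{cherno2025}
V.~Chernozhukov, M.~Demirer, E.~Duflo, and I.~Fern\'andez-Val. Fisher--Schultz
lecture: Generic machine learning inference on heterogeneous treatment effects
in randomized experiments, with an application to immunization in India.
\emph{Econometrica}, 93:1121--1164, 2025.

\bibitem[Fava(2026)]{fava2026}
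B.~Fava. Cross-fitting under nonregularity: Normality and inference via
locality. arXiv:2610.02944, 2026.

\bibitem[Kennedy(2022)]{kennedy2022}
E.~H. Kennedy. Semiparametric doubly robust targeted double machine learning: A
review. arXiv:2203.06469, 2022.

\bibitem[McClean et~al.(2024)]{mcclean2024}
A.~McClean, S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. Double cross-fit
doubly robust estimators: Beyond series regression. arXiv:2403.15175, 2024.

\bibitem[Rinaldo et~al.(2019)]{rinaldo2019}
A.~Rinaldo, L.~Wasserman, and M.~G'Sell. Bootstrapping and sample splitting for
high-dimensional, assumption-lean inference. \emph{The Annals of Statistics},
47:3438--3469, 2019.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression
coefficients when some regressors are not always observed. \emph{Journal of the
American Statistical Association}, 89:846--866, 1994.

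\bibitem[Semenova and Chernozhukov(2021)]{semenova2021}
V.~Semenova and V.~Chernozhukov. Debiased machine learning of conditional
average treatment effects and other causal functions. \emph{The Econometrics
Journal}, 24:264--289, 2021. arXiv:1702.06240.

\bibitem[Wager(2024)]{wager2024}
S.~Wager. \emph{Causal Inference: A Statistical Learning Approach}. Book
manuscript, Stanford University, 2024.

\bibitem[Wu and Gagnon-Bartsch(2017)]{wu2017}
E.~Wu and J.~Gagnon-Bartsch. The LOOP estimator: Adjusting for covariates in
randomized experiments. arXiv:1708.01229, 2017.

\bibitem[Zheng and van~der Laan(2011)]{zheng2011}
W.~Zheng and M.~J. van~der Laan. Cross-validated targeted minimum-loss-based
estimation. In \emph{Targeted Learning}, pages 459--474. Springer, 2011.

\end{thebibliography}

\end{document}
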